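# Minimax Rates for Differential TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential TD learning approximates a value function by fitting its gradient, using the Jacobians of the dynamics along a trajectory. This paper determines the best worst-case convergence exponent that any algorithm can attain for this task.

The class of models is described by four rates. The Jacobians are bounded by $L>1$, the chain mixes at rate $\rho_0<1$, gradients of the semigroup decay at rate $\rho<1$, and the mean norm of the sensitivity process is $O(\mu^t)$, where $\rho\le\mu\le L$. The cost and the basis have bounded gradients. For discount factor $\alpha\in(0,1]$, the minimax error after $T$ steps is $T^{-\beta+o(1)}$, with
$$
\beta=\frac12\min\Big\{1,\ \frac{\log(1/(\alpha r))}{\log(s/r)}\Big\},\qquad r=\min(\rho,\rho_0L),\qquad s=\sqrt{\mu L}.
$$

In particular, the hypotheses under which $\nabla$-LSTD is known to be consistent do not give any algorithm a uniform square-root rate. The optimal exponent is approached by rational extrapolation in the discount factor, which can be strictly faster than $\nabla$-LSTD. With a simulator, $s$ can be replaced by $\mu$, and this is optimal when $\alpha\mu\le1$ or $\mu\le\rho_0L$.

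## 1 Introduction

Let $\{X(t)\}$ be a Markov chain on $\mathbb R^d$ generated by
$$
X(t+1)=a(X(t),N(t+1)), \tag{1}
$$
where the disturbances are i.i.d. and $a$ is continuously differentiable in the state. Write $\mathcal A(t)$ for the Jacobian of $a(\,\cdot\,,N(t))$ at $X(t-1)$. The derivative of $X(t)$ with respect to $X(0)$ is the *sensitivity process* $\mathcal S(t)=\mathcal A(t)\cdots\mathcal A(1)$. We ask how accurately the gradient of a value function can be learned from these Jacobians.

### 1.1 Differential TD learning

For a cost $c$ and $0<\alpha<1$, let $h_\alpha(x)=\sum_t\alpha^t\mathsf E_x[c(X(t))]$. Let $h_1$ be the relative value function, obtained by taking $\alpha=1$ and centering $c$ under the invariant law $\pi$. Given a basis $\psi=(\psi_1,\dots,\psi_\ell)$, Devraj and Meyn [1] proposed to learn
$$
\theta^*=\arg\min_\theta\ \mathsf E_\pi\big[\|\nabla\psi(X)\theta-\nabla h_\alpha(X)\|^2\big]=M^{-1}b .
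$$
Here $\nabla\psi$ has columns $\nabla\psi_i$, $M=\pi(\nabla\psi^{\mathsf T}\nabla\psi)$ and $b=\pi(\nabla\psi^{\mathsf T}\nabla h_\alpha)$.

Their $\nabla$-LSTD algorithm returns $\theta(T)=M(T)^{-1}b(T)$, where $M(T)$ is the sample average of $\nabla\psi^{\mathsf T}\nabla\psi$ and
$$
\varphi(t)=\alpha\mathcal A(t)\varphi(t-1)+\nabla\psi(X(t)),\qquad b(T)=\frac1T\sum_{t=1}^T\varphi(t)^{\mathsf T}\nabla c(X(t)). \tag{2}
$$
We take $\varphi(0)=\nabla\psi(X(0))$.

Consistency is proved in [1] under geometric ergodicity, bounded Jacobians, and two summability conditions on $\mathcal S(t)$. The first condition allows cancellation inside the expectation, and criteria for it are given in [3]. The second requires absolute summability. The main attraction of the method is a variance that can stay bounded as $\alpha\uparrow1$. The sequel [2] introduces $\nabla$-LSTD($\lambda$) and computes the asymptotic covariance under stronger conditions.

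### 1.2 Variance of pathwise derivatives

Estimators built from products of Jacobians are known to be fragile. Assaraf et al. [4] give conditions for square integrability of the tangent process of a diffusion, and point out that its variance can be infinite. Heavy tails in chaotic systems are described in [5], and the balance between bias and variance for truncated products is studied in [6]. Similar effects arise in reinforcement learning [7, 8].

These works analyze particular estimators. Lower bounds valid for all estimators are obtained in [9], for policy gradients in linear systems. We know of no earlier determination of the optimal rate for $\theta^*$ under hypotheses of the kind used in [1].

Several of our tools have precedents. Taylor expansions in the discount factor appear in [10]. The generating function of Section 2.2 is an analog of Ruelle's susceptibility function [11]. Its meromorphic continuation is a quantitative form of a classical quasi-compactness argument, for which see [12]. Stable continuation from noisy data is treated in [14], and in the presence of poles in [13].

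### 1.3 Optimal rates

For the class of models defined in Section 2.1, the contributions are as follows.

1. The minimax exponent for a single trajectory is determined for all values of $\alpha$ and of the four rates (Theorem 2.1). It equals $1/2$ exactly when $\alpha^2\mu L\le1$. The lower bound uses scalar models, which satisfy every hypothesis of the consistency theorem in [1] when $\mu<1$.
2. An explicit algorithm approaches this exponent. It does not require $\mu<1$, so the sensitivity process may explode.
3. When $\alpha\mu<1<\alpha^2\mu L$, the $\nabla$-LSTD algorithm has the optimal exponent if and only if $\mu=\rho\le\rho_0L$ (Proposition 2.2).
4. A simulator permits every exponent below $1/2$ when $\alpha\mu\le1$. Its exact exponent is also found when $\mu\le\rho_0L$ (Theorem 5.1).

The results have limitations. They concern worst-case exponents: the hard model depends on $T$, and the constants in the upper bounds can be very large. The gradients of $c$ and $\psi$ are assumed bounded. The algorithm is tuned using the four rates.

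Section 2 states the assumptions and the main result. The algorithm is developed in Section 3 and the lower bound in Section 4. Simulators are the topic of Section 5, and Section 6 concludes.

## 2 Representations and rates

### 2.1 Markovian model and assumptions

Let $P$ be the transition kernel. For bounded $g:\mathbb R^d\to\mathbb R^d$, put
$$
Q^tg(x)=\mathsf E_x[\mathcal S(t)^{\mathsf T}g(X(t))].
$$
These operators form a semigroup.

Fix constants $L>1$, $\rho_0,\rho\in(0,1)$, $\mu\in[\rho,L]$ and $B\ge2$. The class $\mathcal C$ consists of all models (1), with a cost and a basis, for which $d,\ell\le B$ and the following hold.

**Assumption A1.** There is a function $v\ge1$ with $\pi(v)\le B$ such that $|P^tf(x)-\pi(f)|\le B\rho_0^tv(x)$ for all $x$, $t$ and $|f|\le v$.

**Assumption A2.** The disturbances are independent of $X(0)$, and the Jacobian of $a(\,\cdot\,,n)$ has operator norm at most $L$ everywhere.

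**Assumption A3.** For all $x$, $t$, and all $C^1$ functions $f$ with $\|\nabla f\|\le1$,
$$
\|Q^t\nabla f(x)\|\le B\rho^t,\qquad \mathsf E_x\|\mathcal S(t)\|\le B\mu^t .
$$

**Assumption A4.** The functions $c$ and $\psi_i$ are $C^1$ with gradients of norm at most one, $c/v$ is bounded, and $M\ge B^{-1}I$.

Assumptions A1–A3 are quantitative counterparts of those in [1]. The case $\mu<1$ corresponds to absolute summability. When $\mu=L$, the second bound in A3 follows from A2, so only cancellation is assumed.

The letter $C$ denotes constants that are uniform over $\mathcal C$ and over large $T$.

### 2.2 A generating function

The coordinates of $b$ can be treated separately, so from now on $\psi$ denotes one basis function. Define
$$
m_k=\pi(\nabla\psi^{\mathsf T}Q^k\nabla c),\qquad F(z)=\sum_{k\ge0}m_kz^k .
$$
Dominated convergence gives $\nabla P^kc=Q^k\nabla c$. By A3 the series for $h_\alpha$ can be differentiated term by term, and $|m_k|\le B\rho^k$. Hence $F$ is analytic for $|z|<1/\rho$, and the required coordinate of $b$ is $F(\alpha)$.

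### 2.3 The minimax exponent

An algorithm knows $c$ and the basis. It observes the states $X(0),\dots,X(T)$ and the Jacobians $\mathcal A(1),\dots,\mathcal A(T)$ of a stationary trajectory, and it may be randomized. It *attains the exponent* $\beta$ if
$$
\lim_{T\to\infty}\ \sup_{\mathcal C}\ \mathsf P\{\|\theta(T)-\theta^*\|>T^{-\beta}\}=0 .
$$
The *minimax exponent* is the supremum of the attainable values. Set
$$
r=\min(\rho,\rho_0L),\qquad s=\sqrt{\mu L},\qquad
\beta(x,y)=\begin{cases}\dfrac12,&\alpha y\le1,\\[2mm] \dfrac{\log(1/(\alpha x))}{2\log(y/x)},&\alpha x<1<\alpha y.\end{cases}
$$

**Theorem 2.1.** *For $0<\alpha\le1$, the minimax exponent over $\mathcal C$ is $\beta(r,s)$. More precisely:*

*(a) Every exponent below $\beta(r,s)$ is attained by the algorithm of Section 3.1, with suitable radii.*

*(b) For every algorithm and all integers $T,k\ge1$, there is a model in $\mathcal C$ with $d=\ell=1$, $v\equiv1$ and $1\le\theta^*\le2$ for which*
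$$
\mathsf P\Big\{|\theta(T)-\theta^*|\ge\frac{1-r/L}{4}\,\alpha^k\min\Big(r^k,\frac{s^k}{\sqrt T}\Big)\Big\}\ge\frac13 . \tag{3}
$$

Taking $k=1$ in (3) excludes exponents above $1/2$. When $\alpha s>1$, taking $k=\lceil\log T/(2\log(s/r))\rceil$ excludes exponents above $\beta(r,s)$. So (a) and (b) imply the first assertion.

The bound (3) can be exponential in the effective horizon. Let $L=2$, $\rho_0=1/2$, $\mu=\rho=\alpha\in[1/2,1)$ and $k=\lfloor1/(1-\alpha)\rfloor$. Then $\alpha^k\ge1/4$. For $T\le2^k$, every algorithm therefore errs by at least $1/128$ with probability at least $1/3$ on some model.

**Proposition 2.2.** *If $\alpha\mu<1$, the supremum of the exponents attained by $\nabla$-LSTD is $\beta(\mu,s)$.*

When $\alpha s>1$, the function $\beta(\,\cdot\,,s)$ is strictly decreasing. In that case $\nabla$-LSTD is optimal exactly when $r=\mu$. For example, with $\alpha=1$, $L=16$, $\mu=\rho=1/2$ and $\rho_0=1/64$, its exponent is $1/5$, while the minimax exponent is $2/7$.

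## 3 Extrapolated differential TD learning

The data determine $F$ to accuracy $T^{-1/2}$ on discs of radius less than $\min(1,1/s)$. We show that $F$ is meromorphic on the disc of radius $1/r$. The algorithm uses this to extrapolate to $z=\alpha$.

### 3.1 The algorithm

For a power series $f=\sum f_kz^k$, write $\|f\|_u^2=\sum|f_k|^2u^{2k}$. This is the mean of $|f|^2$ on the circle of radius $u$. Choose radii $0<u<\alpha<w<R$, and let $K=\lceil(\log T)^2\rceil$.

**Extrapolated $\nabla$-LSTD algorithm**

1. Compute $\varphi_0(t)=\nabla\psi(X(t))$ and $\varphi_k(t)=\mathcal A(t)\varphi_{k-1}(t-1)$ for $1\le k\le K$. Put
$$
\hat m_k=\frac1{T-K}\sum_{t=K+1}^T\varphi_k(t)^{\mathsf T}\nabla c(X(t)),\qquad \hat F(z)=\sum_{k=0}^K\hat m_kz^k .
$$
2. Among polynomials $D,G$ of degree at most $K$ with $D(0)=1$, let $\hat D,\hat G$ minimize
$$
T\|D\hat F-G\|_u^2+\|D\|_R^2+\|G\|_R^2 . \tag{4}
$$
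3. Among polynomials $f$ of degree at most $K$, let $\hat f$ minimize $\|\hat Df-\hat G\|_w$. The estimate of $F(\alpha)$ is $\hat f(\alpha)$.

Doing this for each basis function gives $b(T)$, and $\theta(T)=M(T)^{-1}b(T)$.

Steps 2 and 3 are linear least-squares problems with $O(K)$ unknowns. Step 2 is a regularized Padé fit. Step 3 avoids dividing by $\hat D(\alpha)$, which could be zero.

### 3.2 Derivation and analysis

The proof of Theorem 2.1(a) rests on three lemmas. The first identifies $s$ as the growth rate of the noise.

**Lemma 3.1.** *For $k\le K$, $\mathsf E(\hat m_k-m_k)^2\le C(k+1)s^{2k}/T$. Consequently $\mathsf E\|\hat F-F\|_u^2\le C/T$ whenever $u<\min(\alpha,1/s)$.*

*Proof.* The variables $Z_t=\varphi_k(t)^{\mathsf T}\nabla c(X(t))$ are stationary with mean $m_k$. They satisfy $|Z_t|\le L^k$ and $\mathsf E|Z_t|\le B\mu^k$. Thus $\mathsf EZ_t^2\le Bs^{2k}$, which bounds the covariances at lags up to $k$.

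For $j>k$, the conditional mean of $Z_{t+j}$ given the history up to time $t+j-k$ is $f(X(t+j-k))$. Here $f=\nabla\psi^{\mathsf T}Q^k\nabla c$ and $|f|\le B\mu^k$. By A1,
$$
|\operatorname{Cov}(Z_t,Z_{t+j})|\le L^k\cdot B\mu^k\cdot B\rho_0^{j-k}\pi(v)\le B^3s^{2k}\rho_0^{j-k}.
$$
Summing over lags gives the first claim. The second follows by summing over $k$, since the terms with $k>K$ contribute at most $C\rho^{2K}$. ∎

The next lemma explains the role of the mixing rate. Poles of $F$ may appear at radius $1/\rho$, but it has no other singularities before radius $1/r$.

**Lemma 3.2.** *For each $R<1/r$ there are functions $D,G$, analytic in $|z|<R$, such that $D(0)=1$, $DF=G$ near the origin, and $|D|+|G|\le C$. The constant depends on $R$ but is uniform over $\mathcal C$.*

We use the following facts about the Carleman determinant of a Hilbert–Schmidt operator $\mathcal K$ [15, Section XI.6], [16, Chapter 9]. The number $\det_2(I-\mathcal K)$ depends analytically on $\mathcal K$, equals one at $\mathcal K=0$, and is nonzero exactly when $I-\mathcal K$ is invertible. Moreover,
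$$
|{\det}_2(I-\mathcal K)|\le e^{\|\mathcal K\|_{\rm HS}^2/2},\qquad
|{\det}_2(I-\mathcal K)|\,\|(I-\mathcal K)^{-1}\|\le e^{(1+\|\mathcal K\|_{\rm HS}^2)/2}, \tag{5}
$$
where the second bound applies whenever the inverse exists.

*Proof.* If $r=\rho$, take $D=1$ and $G=F$. Otherwise $r=\rho_0L$, and we can choose $n$ with $B(\rho_0LR)^n\le1/2$.

Let $P_+(x,\cdot)$ be the positive part of $P^n(x,\cdot)-\pi$. Then $P^n-P_+\le\pi$, and A1 gives $P_+v\le B\rho_0^nv$. Conditioning on $X(n)$ shows that $Q^n(x,dy)=\bar{\mathcal S}(x,y)P^n(x,dy)$ for a jointly measurable matrix function with $\|\bar{\mathcal S}\|\le L^n$. Write
$$
Q^n=\mathcal H+\mathcal E,\qquad \mathcal H=\bar{\mathcal S}\,(P^n-P_+),\qquad \mathcal E=\bar{\mathcal S}\,P_+ .
$$
The measure $\nu=\sum_{j\ge0}(LR)^{nj}\pi P_+^j$ has total mass at most $\sum_j2^{-j}\pi(v)\le2B$.

For $|z|<R$ define
$$
\mathcal K(z)=\sum_{j\ge0}z^{n(j+1)}\mathcal H\mathcal E^j,\qquad
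\lambda_z(g)=\sum_{j\ge0}z^{nj}\pi(\nabla\psi^{\mathsf T}\mathcal E^jg),\qquad
g_z=\sum_{i<n}z^iQ^i\nabla c .
$$
The kernel $\mathcal H\mathcal E^j(x,\cdot)$ is dominated by $L^{n(j+1)}\pi P_+^j$. Hence $\mathcal K(z)$ has a density with respect to $\nu$ of norm at most $(LR)^n$. It is therefore an analytic family of Hilbert–Schmidt operators on $L_2(\nu;\mathbb C^d)$, with
$$
\|\mathcal K(z)\|_{\rm HS}\le2B\sqrt d\,(LR)^n .
$$
In the same way, $\lambda_z$ has a density of norm at most one. Both $\lambda_z$ and $g_z$ are analytic in $z$, with $L_2(\nu)$ norms at most $C$.

For small $z$, Neumann series on the space of bounded functions give
$$
(I-z^nQ^n)^{-1}=(I-z^n\mathcal E)^{-1}(I-\mathcal K(z))^{-1}.
$$
Since $F(z)=\pi(\nabla\psi^{\mathsf T}(I-z^nQ^n)^{-1}g_z)$, it follows that $F(z)=\lambda_z((I-\mathcal K(z))^{-1}g_z)$.

Set $D(z)=\det_2(I-\mathcal K(z))$ and $G(z)=D(z)\lambda_z((I-\mathcal K(z))^{-1}g_z)$. Because $D(0)=1$, the zeros of $D$ are isolated. By (5), both functions are bounded by $C$ away from those zeros, so the singularities of $G$ are removable. ∎

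The last lemma permits division by $D$ without any information about its zeros.

**Lemma 3.3.** *Let $f$ and $D$ be analytic on a neighborhood of $|z|\le y$, with $D(0)=1$. For $x<y$ and $\kappa=(y+x)/(y-x)$,*
$$
\sup_{|z|\le x}|f(z)|\le\sqrt\kappa\,(1+\|D\|_y)^\kappa\,\|Df\|_y .
$$

*Proof.* Integrals are over $|z|=y$ with normalized arc length. For $|z|\le x$, the Poisson kernel $p_z$ is at most $\kappa$. Subharmonicity of $\log|f|$ gives
$$
\log|f(z)|\le\int p_z\log|Df|+\kappa\int\log^-|D| .
$$
By Jensen's inequality, the first term is at most $\frac12\log(\kappa\|Df\|_y^2)$. Since $\int\log|D|\ge\log|D(0)|=0$, we also have $\int\log^-|D|\le\int\log^+|D|\le\log(1+\|D\|_y)$. ∎

**Proof of Theorem 2.1(a).** Choose radii with
$$
u<\min(\alpha,1/s),\qquad \alpha<w<w'<R<1/r,\qquad w'<1/\rho,
$$
and put $\omega=\log(R/w')/\log(R/u)$. Fix $\Gamma>0$. We first prove a deterministic implication, in which $C$ may depend on $\Gamma$:
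$$
\|\hat F-F\|_u\le\Gamma T^{-1/2}\quad\Longrightarrow\quad|\hat f(\alpha)-F(\alpha)|\le CT^{-\omega/2}. \tag{6}
$$
The condition $u<1/s$ is not used in proving (6).

Take $D,G$ from Lemma 3.2, applied with a radius between $R$ and $1/r$. Truncating them at degree $K$ changes them on $|z|\le R$ by less than any power of $1/T$. At these truncations the objective (4) is therefore at most $C$. It follows that $\|\hat D\|_R+\|\hat G\|_R\le C$, and in particular $|\hat D|\le C$ on $|z|\le w'$. It also follows that $\Delta=\hat DF-\hat G$ satisfies $\|\Delta\|_u\le CT^{-1/2}$.

The function $D\Delta=\hat DG-\hat GD$ is analytic on $|z|\le R$, with $\|D\Delta\|_R\le C$. Since $w'=u^\omega R^{1-\omega}$, Hölder's inequality on the coefficients gives
$$
\|D\Delta\|_{w'}\le\|D\Delta\|_u^\omega\,\|D\Delta\|_R^{1-\omega}\le CT^{-\omega/2}.
$$
Because $\Delta$ is analytic for $|z|<1/\rho$, Lemma 3.3 yields $\|\Delta\|_w\le CT^{-\omega/2}$.

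The truncation of $F$ at degree $K$ is a candidate in Step 3. Hence
$$
\|\hat D(\hat f-F)\|_w\le2\|\Delta\|_w+C(\rho w)^K\le CT^{-\omega/2}.
$$
A second application of Lemma 3.3, now with $\hat D$, proves (6).

By Lemma 3.1, the premise of (6) fails with probability $O(\Gamma^{-2})$, uniformly over $\mathcal C$. By A1 and A4, $\mathsf E\|M(T)-M\|^2\le C/T$ and $\|M^{-1}\|\le B$. Since $\Gamma$ is arbitrary, every exponent below $\omega/2$ is attained. Finally, $\omega/2\to\beta(r,s)$ as $u\uparrow\min(\alpha,1/s)$, $w'\downarrow\alpha$ and $R\uparrow1/r$. ∎

## 4 The lower bound

We construct two families of models whose generating functions differ in a single coefficient $m_k$. The difference is carried by the product of the signs of $k$ consecutive Jacobians, and only when the chain does not regenerate during those steps. Some regenerations look like ordinary steps, so the observer cannot tell which products are informative.

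### 4.1 A scalar model

Let $c=\psi$ be a fixed smooth bounded function with $|c'|\le1$ and $c(x)=x$ on $[-2,2]$. All our models map into this interval, so $M=1$ and $\theta^*=\sum_j\alpha^j\pi(Q^j1)$.

Put $p=\mu/L$ and $q=r/L$. Then $q\le p\le1$ and $q\le\rho_0$. Fix $k\ge1$, $\tau\in[0,1]$ and a small $\delta>0$.

Let $W$ be a smooth, even, periodic function with values in $[1,1+\delta]$. We require $|W'|\le L$, with equality on all but a fraction $\delta$ of each period. A triangular wave with rounded corners will do.

Define the sets
$$
J=[L^{k-1},(1+\delta)L^{k-1}],\qquad O=\{y:\ L^{k-1/2}\le|y|\le2L/\delta\}.
$$
Choose smooth, compactly supported functions $g_0,g_1$ with $|g_i'|\le L$ and the following properties.

- $g_0$ is odd, and $g_0(y)=Ly$ for $|y|\le1/\delta$.
- $g_1(y)=Ly$ for $|y|\le L^{k-3/2}$.
- $g_1'=L$ on $J$, $g_1'=-L$ on $-J$, and $g_1'=g_0'$ on $O$.
- Both functions map $J\cup(-J)\cup O$ into $O$.

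Such functions exist for small $\delta$. Flatten $g_0$ just beyond $1/\delta$, and return it to zero beyond $2L/\delta$. To obtain $g_1$, reverse the slope on a slightly enlarged copy of $-J$. This shifts the values to the left of that interval by $O(\delta)$, and the shift can be removed beyond $-2L/\delta$.

Finally, choose offsets $x_i\in[i/n,(i+\frac12)/n]$ for $1\le i\le n$, and a small $\varepsilon>0$. The disturbance has the following independent components:

- an index $I$, uniform on $\{1,\dots,n\}$;
- a phase $U$, uniform on a period of $W$;
- a uniform sign $\xi$;
- a Bernoulli variable $\iota$ with mean $\tau$;
- a choice among the three lines of (7).

The dynamics are
$$
a(x,N)=x_I+\varepsilon\times
\begin{cases}
W(U)&\text{with probability }1-p\quad\text{(flat restart)},\\
W(x/\varepsilon+U)&\text{with probability }p-q\quad\text{(steep restart)},\\
\sum_i g_\iota\big(\xi(x-x_i)/\varepsilon\big)&\text{with probability }q\quad\text{(advance)}.
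\end{cases} \tag{7}
$$
We take $\varepsilon$ small enough that the summands have disjoint supports and $|a|\le2$.

### 4.2 Analysis

**Lemma 4.1.** *The model (7) belongs to $\mathcal C$ with $v\equiv1$, and $\theta^*=1+(1-q)\tau(\alpha r)^k$.*

*Proof.* Both kinds of restart produce the same law, whatever the value of $x$. Coupling gives A1, with the bound $2q^t$.

The derivative of $a$ is at most $L$ in magnitude, and it vanishes at a flat restart. This gives A2 and $\mathsf E_x|\mathcal S(t)|\le\mu^t$.

Since $W$ is even, $\mathsf E[W'(U)f(x_I+\varepsilon W(U))]=0$ for every bounded $f$. Hence only advances contribute to $Qf$, and $\sup|Qf|\le qL\sup|f|=r\sup|f|$. This completes the verification of A3.

In steady state, $X(t)=x_{I(t)}+\varepsilon Y(t)$, and an advance sends $Y$ to $g_\iota(\xi Y)$. Call the number of advances since the last restart the *age*. At age $j<k$ we have $|Y|\in[L^j,(1+\delta)L^j]$. At all later ages, $Y\in O$.

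The Jacobian of an advance is $\xi g_\iota'(\xi Y)$. It equals $L\operatorname{sgn}Y$ if $\iota=1$ and the age is $k-1$. In every other case it has mean zero. An advance from an age below $k-1$ has Jacobian $\xi L$ and multiplies $\operatorname{sgn}Y$ by $\xi$. Induction now gives, $\pi$-almost everywhere,
$$
Q^j1=\tau r^j\operatorname{sgn}(Y)\,\mathbf 1\{\text{age}=k-j\}\quad(1\le j\le k),\qquad Q^j1=0\quad(j>k).
$$
The sign of $Y$ is symmetric at ages $1,\dots,k-1$. It is positive at age $0$, which has probability $1-q$. So $m_0=1$, $m_k=(1-q)\tau r^k$, and all other coefficients vanish. ∎

Let $\mathbb P_\tau$ be the law of the data when the offsets are drawn independently and uniformly from their intervals.

**Lemma 4.2.** *If $T\tau^2(r/s)^{2k}\le1/4$, then $\delta$, $n$ and $\varepsilon$ can be chosen so that $\|\mathbb P_\tau-\mathbb P_0\|_{\rm TV}\le1/3$.*

*Proof.* We first remove the states from the data. The phase at each restart is uniform and independent of the past. So the process $(Y,\mathcal A)$ is independent of the offsets and indices, and its law does not depend on $n$ or $\varepsilon$.

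The indices $I(0),\dots,I(T)$ are distinct except with probability at most $(T+1)^2/n$. Given distinct indices and $(Y,\mathcal A)$, the states are independent uniform variables on intervals of length $1/(2n)$, each shifted by at most $2L\varepsilon/\delta$. Take $n$ large and then $\varepsilon$ small. Up to an arbitrarily small error in total variation, the states can then be replaced by $x_{I(0)},\dots,x_{I(T)}$. These are independent of the Jacobians, and their law does not depend on $\tau$.

It remains to compare the laws of $\sigma_t=\mathcal A(t)/L$ for $1\le t\le T$. Let $\mathcal T$ be the set of times $t\in[k,T]$ at which the age equals $k$ and $\iota(t)=1$. As $\delta\to0$, the probability of meeting a rounded corner of $W$, or a state with $|Y|>1/\delta$, tends to zero. Hence the law of $(\sigma_t)$ converges in total variation to the following one. At flat restarts, $\sigma_t=0$. The other $\sigma_t$ are uniform signs, subject only to
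$$
\Pi_t:=\sigma_{t-k+1}\cdots\sigma_t=1\qquad\text{for }t\in\mathcal T .
$$
A constraint whose window starts before time $1$ involves an unobserved uniform sign, and so has no effect.

We apply the second-moment method for mixtures [17] to this limit. Let $\mathcal Z$ be the set of flat restarts in $[1,T]$. Its law does not depend on $\tau$. The likelihood ratio with respect to $\tau=0$ is
$$
\Lambda=\sum_S\mathsf P\{\mathcal T=S\mid\mathcal Z\}\prod_{t\in S}(1+\Pi_t).
$$
When $\tau=0$ and $\mathcal Z$ is given, the products $\Pi_t$ whose windows avoid $\mathcal Z$ are independent uniform signs, because their windows end at different times. Let $\mathcal T'$ be a copy of $\mathcal T$ that is conditionally independent given $\mathcal Z$. Then
$$
\mathsf E_0[\Lambda^2]=\mathsf E\big[2^{|\mathcal T\cap\mathcal T'|}\big]=\sum_S\mathsf E\big[\mathsf P\{S\subset\mathcal T\mid\mathcal Z\}^2\big].
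$$

A set $S$ contributes only if its windows are disjoint. They then all avoid $\mathcal Z$ with probability $p^{k|S|}$. On that event the conditional probability is at most $(\tau(q/p)^k)^{|S|}$, and otherwise it is zero. Since $q^2/p=(r/s)^2$,
$$
\mathsf E_0[\Lambda^2]\le\big(1+\tau^2(r/s)^{2k}\big)^T\le e^{1/4}.
$$
The limiting total variation distance is thus at most $\frac12(e^{1/4}-1)^{1/2}<0.27$. ∎

**Proof of Theorem 2.1(b).** Take $\tau=\frac12\min\{1,(s/r)^k/\sqrt T\}$. By Lemma 4.2, any test between $\mathbb P_0$ and $\mathbb P_\tau$ errs with probability at least $1/3$ under one of them. By Lemma 4.1, the two values of $\theta^*$ do not depend on the offsets, and they differ by twice the threshold in (3). Apply this to the test that selects the value nearer to $\theta(T)$. Then (3) holds on average over the offsets, and hence for some choice of them. ∎

These models have large higher derivatives, but bounding finitely many of those would not change the exponent. Replacing $a(x,N)$ by $\gamma a(x/\gamma,N)$, and $c=\psi$ by $\gamma c(x/\gamma)$, preserves A1–A4 and $\theta^*$. It multiplies derivatives of order $j$ by $\gamma^{1-j}$.

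### 4.3 The rate of $\nabla$-LSTD

**Proof of Proposition 2.2.** Expand (2) as $\varphi(t)=\sum_{k\le t}\alpha^k\varphi_k(t)$. The coefficient of $\alpha^k$ in $b(T)$ estimates $m_k$ with bias at most $Bk\rho^k/T$. By A3 and the proof of Lemma 3.1, its mean absolute deviation is at most
$$
C\min\big\{\mu^k,\ s^k\sqrt{(k+1)/T}\big\}\le C(k+1)\,T^{-\beta}(\mu^{1-2\beta}s^{2\beta})^k,\qquad0\le\beta\le\tfrac12 .
$$
If $\beta<\beta(\mu,s)$, then $\alpha\mu^{1-2\beta}s^{2\beta}<1$. Summing over $k$ gives $\mathsf E\|b(T)-b\|\le CT^{-\beta}$, so all such exponents are attained.

For the converse, Theorem 2.1(b) covers the case $\alpha s\le1$. Suppose $\alpha s>1$, so that $p<1$ and $\alpha L>1$. Use (7) with $\tau=0$ and $\delta$ sufficiently small. Up to a negligible error in total variation,
$$
\theta(T)-\theta^*=\frac1T\sum_{1\le i\le j\le T}(\alpha L)^{j-i+1}\sigma_i\cdots\sigma_j,
$$
where the $\sigma_t\in\{0,\pm1\}$ are i.i.d., symmetric, and nonzero with probability $p$.

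Fix $\gamma<1$. Dividing $[1,T]$ into blocks shows that, with probability tending to one, there is a maximal run of nonzero terms of length $k\ge\gamma\log T/\log(1/p)$. Condition on everything except the first and last signs of this run. The coefficient of their product in the sum is $\pm(\alpha L)^k/T$. So for at least one of their four values, the error is at least $(\alpha L)^k/T$. Letting $\gamma\uparrow1$ excludes every exponent above $1-\log(\alpha L)/\log(L/\mu)=\beta(\mu,s)$. ∎

## 5 Extension to simulators

Suppose now that the algorithm receives one draw $X(0)\sim\pi$ and makes at most $T$ adaptive queries. A query at any state $x$ returns $a(x,N)$ and its Jacobian, for a fresh disturbance $N$.

**Theorem 5.1.** *With a simulator, the minimax exponent over $\mathcal C$ is at least $\beta(r,\mu)$. Equality holds if $\alpha\mu\le1$ or $\mu\le\rho_0L$.*

### 5.1 Splitting

We clone trajectories according to the growth of their tangent vectors, an idea used for chaotic systems in [18].

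A particle is a pair $(x,y)$ with $\|y\|\le1$. It makes one query at $x$ and receives $(x',A)$. Its number of children is $\|Ay\|/\mu$, randomly rounded to an adjacent integer so as to preserve the mean. Each child starts at $(x',Ay/\|Ay\|)$.

**Proof of attainability in Theorem 5.1.** If $\phi(x,y)$ is positively homogeneous of degree one in $y$, induction gives
$$
\mathsf E\sum_{\text{generation }k}\phi=\mu^{-k}\,\mathsf E_x[\phi(X(k),\mathcal S(k)y)]
$$
for the descendants of $(x,y)$. Taking $\phi=\|y\|$ shows that any particle has at most $B$ expected descendants in each later generation. No particle has more than $L/\mu+1$ children. Counting pairs by their last common ancestor bounds the second moment of the size of generation $k$ by $B+kB^3(L/\mu+1)^2$.

Start from the particle $(x,\nabla\psi(x))$, and put
$$
Z_k=\mu^k\sum_{(x',y')\text{ in generation }k}\nabla c(x')^{\mathsf T}y' .
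$$
Then $Z_k$ has mean $\nabla\psi(x)^{\mathsf T}Q^k\nabla c(x)$ and second moment at most $C(k+1)\mu^{2k}$.

Run the chain for $n=\lfloor T/K^2\rfloor$ steps, and grow $K$ generations independently from each state visited. The expected number of queries is at most $n(1+BK)=o(T)$, so the budget is exceeded with vanishing probability. Let $\hat m_k$ be the average of the $n$ values of $Z_k$. Conditioning on the roots and using A1 gives
$$
\mathsf E(\hat m_k-m_k)^2\le C(k+1)\mu^{2k}/n .
$$
This is Lemma 3.1 with $\mu$ in place of $s$. Applying Steps 2 and 3 and the implication (6), with $n$ in place of $T$, attains every exponent below $\beta(r,\mu)$. ∎

### 5.2 Adaptive lower bound

A simulator could locate the offsets in (7), so a different construction is needed. We use an adaptive version of the information bound for broadcasting on trees [19].

**Lemma 5.2.** *Suppose that $p=\mu/L\le\rho_0$, $0<\eta<\rho/\mu$, $k\ge1$ and $(T+k)\eta^{2k}\le1/32$. Then every algorithm has error at least $\frac12(1-p)(\alpha\mu\eta)^k$, with probability at least $1/3$, on some scalar model in $\mathcal C$.*

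*Proof.* **The model.** Take $c=\psi$ as in Section 4.1. There is one cell $(0,1)$ at level $0$, and there are $n$ cells $(j,i)$ at each level $1\le j\le k$. Cell $(j,i)$ has center $x_{ji}=i\varepsilon^j$, width $\delta_j=\varepsilon^{2k+1-j}$, and a sign $\sigma_{ji}$. The signs at level $k$ are $+1$. The others are independent and uniform.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\frac18,\frac18]$, and supported in $[-\frac14,\frac14]$. Let $\phi$ be smooth and supported in $[-6,6]$, with $\phi(y)=y$ on $[-2,2]$, $|\phi|\le3$ and $|\phi'|\le1$.

The disturbance contains a uniform index $I\in\{1,\dots,n\}$, a uniform variable $V\in[-1,1]$, and a sign $\zeta$ of mean $\eta$, all independent. With probability $1-p$, set $a(x,N)=1$. Otherwise set
$$
a(x,N)=\sum_{j<k,\ i}\Big[\chi\Big(\frac{x-x_{ji}}{\varepsilon^j}\Big)(x_{j+1,I}+\delta_{j+1}V)+L\zeta\sigma_{ji}\sigma_{j+1,I}\,\delta_j\,\phi\Big(\frac{x-x_{ji}}{\delta_j}\Big)\Big].
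$$
Given $n$, take $\varepsilon$ small. The summands then have disjoint supports, and each $\phi$ term is supported where the corresponding $\chi$ equals one. Elsewhere the derivative is $O(n\varepsilon)$. Thus A1, A2 and the second bound in A3 hold as in Lemma 4.1.

The $\phi$ term shifts $V$ by at most $3L\varepsilon$. Without this shift, the next state would be independent of $\zeta$. Hence, for small $\varepsilon$,
$$
\sup|Qf|\le\mu(\eta+3L\varepsilon)\sup|f|\le\rho\sup|f| ,
$$
and the model belongs to $\mathcal C$.

**The target.** In steady state the chain is at level $l\le k$ with probability $(1-p)p^l$. It then lies within $2\delta_l$ of the center of a uniformly chosen cell, where $\phi'=1$. The remaining mass is at the origin. The Jacobian vanishes at the origin and at level $k$.

The cell signs telescope along a path. Writing $\bar\sigma_l$ for the average sign at level $l$, we obtain
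$$
m_j=(\mu\eta)^j\sum_{l=0}^{k-j}(1-p)p^l\,\bar\sigma_l\bar\sigma_{l+j},\qquad j\ge1 .
$$
For $0<l<k$, $\bar\sigma_l\to0$ in probability as $n\to\infty$. Therefore
$$
\theta^*=1+(1-p)(\alpha\mu\eta)^k\sigma_{01}+o_{\mathsf P}(1).
$$
It suffices to show that $\sigma_{01}$ cannot be guessed with probability above $5/8+o(1)$.

**The information.** A query in the support of the summand $(j,i)$ depends on the signs only through the pair $(I,\zeta\sigma_{ji}\sigma_{j+1,I})$. Other queries do not depend on the signs. Reveal this pair to the algorithm. The initial draw can be generated from at most $k$ such pairs, so at most $T+k$ are used in all.

Stop the experiment, withholding the sign, if a reply names a cell at a level less than $k$ that has been queried or named before. This has probability at most $2(T+k)^2/n$. Given the past, it is independent of the signs.

Until the experiment stops, the replies connect the cells at levels less than $k$ into a forest. The posterior law of their signs is proportional to a product of factors. There is one factor $1\pm\eta\sigma\sigma'$ for each edge, and one factor $1\pm\eta\sigma$ for each query at level $k-1$.

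A query at a level less than $k-1$ involves a fresh uniform sign, so its reply is conditionally independent of $\sigma_{01}$. The same independence holds for a query at level $k-1$ outside the component of $(0,1)$.

In the remaining case, the queried cell is joined to $(0,1)$ by a path with at least $k-1$ edges. Under the posterior, the signs on this path followed by the new reply form a binary Markov chain. Each consecutive pair $(y,y')$ has law proportional to $(1+\gamma y)(1\pm\eta yy')(1+\gamma'y')$ for some $|\gamma|,|\gamma'|<1$. Direct computation gives its squared correlation as
$$
\eta^2\,\frac{(1-\gamma^2)(1-\gamma'^2)}{(1-\eta^2\gamma^2)(1-\eta^2\gamma'^2)}\le\eta^2 .
$$

Correlations multiply along a binary Markov chain. The mutual information of two binary variables is at most their $\chi^2$-divergence from independence, which equals their squared correlation. So each reply carries at most $\eta^{2k}$ nats about $\sigma_{01}$, given the past.

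By the chain rule, the total information is at most $1/32$. Pinsker's inequality bounds the probability of a correct guess by $1/2+\sqrt{1/64}=5/8$. ∎

**Proof of equality in Theorem 5.1.** Suppose $\alpha\mu>1$ and $\mu\le\rho_0L$, so that $r=\rho$. Fix $\eta<\rho/\mu$, and take the least $k$ allowed by Lemma 5.2. Then $k=\log T/(2\log(1/\eta))+O(1)$. This excludes exponents above $\log(1/(\alpha\mu\eta))/(2\log(1/\eta))$, which tends to $\beta(\rho,\mu)$ as $\eta\uparrow\rho/\mu$.

If $\alpha\mu\le1$, pass to the subclass in which $\rho$ and $\mu$ are both replaced by $r$. Lemma 5.2 with $k=1$ and $\eta^2=1/(32(T+1))$ excludes exponents above $1/2$. ∎

## 6 Conclusions

Under A1–A4, the minimax exponent for a single trajectory falls below $1/2$ exactly when $\alpha$ exceeds $(\mu L)^{-1/2}$. No modification of differential TD learning moves this threshold. Beyond it, the exponent is set by two radii: the radius $1/s$ up to which the data are accurate, and the radius $1/r$ up to which mixing and gradient decay guarantee a meromorphic continuation.

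The simulator exponent remains undetermined when $\mu>\max(1/\alpha,\rho_0L)$. The lower bound for trajectories relies on hidden regenerations, and it is not known how far adaptive queries can expose them.

## References

1. A. M. Devraj and S. P. Meyn. Differential TD learning for value function approximation. arXiv:1604.01828, 2016.
2. A. M. Devraj, I. Kontoyiannis and S. P. Meyn. Differential temporal difference learning. *IEEE Trans. Automat. Control*, 2021. arXiv:1812.11137.
3. A. Devraj, I. Kontoyiannis and S. Meyn. Geometric ergodicity in a weighted Sobolev space. *Ann. Probab.*, 2020. arXiv:1711.03652.
4. R. Assaraf, B. Jourdain, T. Lelièvre and R. Roux. Computation of sensitivities for the invariant measure of a parameter dependent diffusion. arXiv:1509.01348.
5. G. L. Eyink, T. W. N. Haine and D. J. Lea. Ruelle's linear response formula, ensemble adjoint schemes and Lévy flights. *Nonlinearity* 17, 2004.
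6. N. Chandramoorthy, P. Fernandez, C. Talnikar and Q. Wang. Feasibility analysis of ensemble sensitivity computation in turbulent flows. arXiv:1811.08567.
7. P. Parmas, C. E. Rasmussen, J. Peters and K. Doya. PIPPS: Flexible model-based policy search robust to the curse of chaos. arXiv:1902.01240.
8. H. J. T. Suh, M. Simchowitz, K. Zhang and R. Tedrake. Do differentiable simulators give better policy gradients? arXiv:2202.00817.
9. I. Ziemann, A. Tsiamis, H. Sandberg and N. Matni. How are policy gradient methods affected by the limits of control? arXiv:2206.06863.
10. Y. Tang, M. Rowland, R. Munos and M. Valko. Taylor expansions of discount factors. arXiv:2106.06170.
11. D. Ruelle. Differentiating the absolutely continuous invariant measure of an interval map $f$ with respect to $f$. *Comm. Math. Phys.* 258, 2005.
12. H. Hennion. Quasi-compactness and absolutely continuous kernels. *Probab. Theory Related Fields* 139, 2007.
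13. K. Miller. Stabilized numerical analytic prolongation with poles. *SIAM J. Appl. Math.* 18, 1970.
14. L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. arXiv:1908.11097.
15. N. Dunford and J. T. Schwartz. *Linear Operators, Part II*. Interscience, 1963.
16. B. Simon. *Trace Ideals and Their Applications*, 2nd ed. American Mathematical Society, 2005.
17. Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
18. J. Tailleur and J. Kurchan. Probing rare physical trajectories with Lyapunov weighted dynamics. *Nature Physics* 3, 2007.
19. W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2000.
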